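# Near-Optimal Output-Feedback Control of Integrator Chains with Unknown Lipschitz Analytic Dynamics, and the Sensor Precision It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planning active disturbance rejection controller (P-ADRC) is developed for multivariable integrator chains of any order. The input gain is an unknown constant invertible matrix. The unknown time-varying drift vanishes at the origin and obeys known global Lipschitz bounds. With small relative measurement noise and no external disturbance, the output-feedback loop converges globally and exponentially. If the drift is also real analytic, the quadratic cost of a single run, learning included, tends to the model-based optimum as one design parameter grows and the noise shrinks accordingly. The limits of such control are determined for bounded initial states and at least two state variables. For drifts analytic in a fixed strip, the least worst-case relative excess cost under relative noise $\eta$ is $\exp(-\Theta(\sqrt{\ln(1/\eta)}))$ in the time-invariant case and $(\ln(1/\eta))^{-\Theta(1)}$ in the time-varying case. Without noise, a Denjoy–Carleman class of drifts admits an arbitrarily small excess if and only if it is quasi-analytic.

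## I. Introduction

A controller that meets an unknown plant only once pays for everything it learns. A manipulator lifting an unfamiliar load, or a spacecraft that has just captured a tumbling object, spends most of its energy in the first transient. For such tasks the relevant measure is the cost of the whole run, compared with that of an optimal controller that has the model.

Existing methods for unknown plants address other measures or narrower plants. Adaptive dynamic programming approaches an optimal policy under excitation, but does not bound the cost of learning [2]. Control on the fly optimizes myopic or one-step objectives [3], [4]. Almost minimax regret is known for a scalar linear stochastic plant with one unknown parameter [5]. A bounded cost ratio is known when the unknown nonlinearity is a small perturbation of a known linear model [6]. Analyticity has been used for identification [7], [8], and the conditioning of analytic continuation is well studied [9], [10].

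Active disturbance rejection control (ADRC) cancels unknown dynamics using an extended state observer [11]–[13], and has been combined with learning of a nominal optimal policy [14]. The closest work is that of Shakouri and Emami [1], whose suboptimal ADRC (S-ADRC) imitates a state-dependent Riccati controller [15] for second-order plants with known input gain. Their result gives global practical convergence. It also states that, while the estimate remains in a certain set, the residuals of Pontryagin's conditions eventually become small. This does not bound the excess cost, and the S-ADRC is not optimal even locally for a double integrator (Example 1). Higher orders and uncertain input gains are left open in its conclusions.

In this letter, the asymptotic residual bound is replaced by a bound on the cost itself. We treat any order, several inputs, and an unknown constant gain of unknown sign. Theorem 1 gives global convergence for Lipschitz drifts. For undisturbed plants with analytic drift and sufficiently accurate measurements, Theorem 2 brings the cost and the trajectory arbitrarily close to optimal from time zero. Theorem 3 shows that quasi-analyticity cannot be dropped, and finds the required sensor precision up to constants in the exponents. We know of no earlier single-run guarantee of this kind for nonparametric dynamics. The results concern attainable performance: computation is treated as exact and instantaneous.

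## II. Preliminaries

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_2$ is the $L^2$ norm over the time interval in question. The unit vectors of $\mathbb R^m$ are $e_1,\dots,e_m$. We write $D^k$ for the $k$th derivative in all arguments and $\nabla$ for the gradient in $x$. Unless stated otherwise, $c,C,\lambda$ are positive constants that depend only on $n,m,L,Q,R$ and the fixed gains $\alpha_i,\beta_i$ below. The values of $c$ and $C$ may change between lines.

### B. Problem statement

Consider the system
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=f(x,t)+w(t)+Gu,\qquad y=x_1+\nu, \tag{1}
$$
where $x_i,u,y\in\mathbb R^m$, $x(0)=x_0\in\mathbb R^d$, and $d=nm$. We abbreviate the dynamics as $\dot x=Ax+B(f+w+Gu)$.

**Assumption 1.** The drift $f$, disturbance $w$, noise $\nu$, and constant matrix $G$ are unknown. For known $L\ge1$ and $\varphi\ge0$, and for all $x,x'$ and $t\ge t'\ge0$:

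1. $\|G\|\le L$ and $\|G^{-1}\|\le L$.
2. $f(0,t)=0$ and $\|f(x,t)-f(x',t)\|\le L\|x-x'\|$.
3. $\|f(x,t)-f(x,t')\|\le L(1+t)\|x\|(t-t')$.
4. $\|w(0)\|\le\varphi$ and $\|w(t)-w(t')\|\le\varphi(t-t')$.
5. $\nu$ is measurable and $\|\nu(t)\|\le\eta\|x(t)\|$.

The bounded-rate uncertainty of [1] corresponds to $w$. The noise level $\eta$ describes a sensor with about $\log_2(1/\eta)$ accurate bits.

For $Q,R\succ0$, the cost is
$$
J=\frac12\int_0^\infty (x^\top Qx+u^\top Ru)\,\mathrm dt. \tag{2}
$$
A persistent disturbance generally makes $J$ infinite, so all statements about cost take $\varphi=0$. We denote by $J^*$ the least cost over all inputs, with $f$, $G$, and $x_0$ known.

A *path* on $[t_0,\infty)$ is a solution of $\dot\xi=A\xi+Bv$ with $v$ locally square integrable. We put
$$
u_\xi=G^{-1}(v-f(\xi,t)),\qquad 
\mathcal N_{f,G}(\xi)=\Big(\frac12\int_{t_0}^\infty(\xi^\top Q\xi+u_\xi^\top Ru_\xi)\,\mathrm dt\Big)^{1/2}. \tag{3}
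$$
When $\varphi=0$, the motions of (1) are exactly the paths from $x_0$, and $J=\mathcal N_{f,G}^2$. A *controller* is a deterministic causal map from $y$ to $u$ with a well-posed closed loop.

**Problem 1.** Under Assumption 1, find a globally convergent controller that keeps $J/J^*$ close to one, and determine how close any controller can come.

## III. Results

Fix gains for which $z^{n+1}+\alpha_1z^n+\dots+\alpha_{n+1}$ and $z^n+\beta_nz^{n-1}+\dots+\beta_1$ are Hurwitz. Then $A_0=A-B[\beta_1I\ \cdots\ \beta_nI]$ is Hurwitz. The design parameters are a model degree $N\ge1$, real weights $\gamma_0,\dots,\gamma_N$, a probing time $\tau\in(0,1)$, and an observer parameter $\varepsilon$. Throughout, we require
$$
K=(n+1)N,\qquad 0<\varepsilon\le\tau^{K+1},\qquad \eta\le\varepsilon^{n+1}. \tag{4}
$$
The P-ADRC consists of four steps.

*Step 1 (start-up).* Split $[0,t_1]$, where $t_1=(m+1)n\varepsilon$, into equal slots numbered $0,\dots,m$. Let $Y_j$ be the polynomial of degree at most $n$ that interpolates $y$ at the $n+1$ multiples of $\varepsilon$ in slot $j$. Write $\mathbf Y_j=(Y_j,\dot Y_j,\dots,Y_j^{(n-1)})$.

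Apply $u=0$ in slot 0 and set $s=\|\mathbf Y_0(0)\|+\varphi$. If $s=0$, keep $u=0$. Otherwise, express all signals in units of $s$. This replaces $f$ by $f^s(x,t)=f(sx,t)/s$ and $\varphi$ by $\varphi/s$, and leaves $L$, $\eta$, and $J/J^*$ unchanged. The construction and its analysis use these units, and we usually omit the superscript.

Apply $u=e_j$ in slot $j\ge1$, and define
$$
\hat Ge_j=Y_j^{(n)}-Y_0^{(n)},\qquad \bar x=\mathbf Y_m(t_1).
$$

*Step 2 (tracking).* For $t\ge t_1$, Steps 3 and 4 generate a reference path $(\xi,v)$ with $\xi(t_1)=\bar x$. Run the observer
$$
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+\alpha_i\varepsilon^{-i}(y-\hat x_1),\qquad i<n,\\
\dot{\hat x}_n&=\hat x_{n+1}+\hat Gu+\alpha_n\varepsilon^{-n}(y-\hat x_1),\\
\dot{\hat x}_{n+1}&=\alpha_{n+1}\varepsilon^{-n-1}(y-\hat x_1),
\end{aligned} \tag{5}
$$
from $(\hat x_1,\dots,\hat x_n)=\bar x$ and $\hat x_{n+1}=Y_0^{(n)}$, and apply
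$$
u=\hat G^{-1}\Big(v-\hat x_{n+1}-\sum_{i=1}^n\beta_i\varepsilon^{i-n-1}(\hat x_i-\xi_i)\Big). \tag{6}
$$

*Step 3 (probing).* Let $t_2=t_1+\tau$, $h=\tau/(2(K+1)^d)$, and $\sigma=h^n/K$. Visit the grid points $p\in\{0,\sigma,\dots,K\sigma\}^d$ in turn. For each $p$, use the minimum-energy $v$ for a time $h$ to bring $\xi$ onto the free motion $e^{A(t-t_1)}(\bar x+p)$. Then set $v=0$ for a time $h$, and record $\hat x_{n+1}$ at $K+1$ instants spaced $h/K$ apart.

Interpolate the records first in $t-t_1$ for each $p$, and then over the grid. This gives a polynomial $\hat F$ of degree at most $K$ in each variable. Let $\hat f_k(x,t)$ be the homogeneous part of degree $k$, in $(x-\bar x,t-t_1)$, of the polynomial $\hat F(e^{-A(t-t_1)}x-\bar x,\,t-t_1)$.

*Step 4 (planning).* Set
$$
\tilde f(x,t)=\sum_{k=0}^N\gamma_k\hat f_k(x,t), \tag{7}
$$
and let $\hat f(x,t)$ be the projection of $\tilde f(x,t)$ onto the ball of radius $L\|x\|$ about the origin. On $[t_2,\infty)$, let $\xi$ be any minimizer of $\mathcal N_{\hat f,\hat G}$ among paths from $\xi(t_2)$.

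**Remark 1.** With a zero reference, (5)–(6) is a conventional ADRC. Learning local dynamics by short input perturbations, as in Step 1, follows [3]. Here the observer's extended state is also used to measure the Taylor coefficients of $f$. The learned model affects the plant only through the reference, so a wrong model cannot destabilize the loop.

### A. P-ADRC Convergence

The first theorem needs no analyticity. Its bounds are stated in the original units.

**Theorem 1.** Suppose that Assumption 1 and (4) hold. There is a constant $\tau_0>0$ such that, for $\tau\le\tau_0$, every $N$, all weights, and every $x_0$, the P-ADRC has the following properties:

1. $\|x(t)\|\le Ce^{-\lambda t}(\|x_0\|+\varphi)+C\varepsilon^2\varphi$ for all $t\ge0$.
2. If $s>0$, then $\limsup_{t\to\infty}\|\hat x_i-x_i\|\le C\varphi\varepsilon^{n+2-i}$ for $i\le n+1$, where $x_{n+1}=\hat GG^{-1}(f(x,t)+w)$.
3. If $\varphi=0$, the cost incurred after time $t$ is at most $Ce^{-2\lambda t}J^*$. In particular, $J\le CJ^*$.

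For known $\varphi$, the first two properties extend [1, Thm. 1]. By the third, the Pontryagin residuals for a zero adjoint already decay exponentially in mean square, whatever model is learned. Residual decay therefore says little about optimality.

*Proof of Theorem 1.* We begin with the planning problem.

**Lemma 1.** Let $f$ be continuous with $\|f(x,t)\|\le L\|x\|$, and let $\|G\|,\|G^{-1}\|\le2L$. Then
$$
c\|(\xi,v)\|_2\le\mathcal N_{f,G}(\xi)\le C\|(\xi,v)\|_2,\qquad \mathcal N_{f,G}(\xi)\ge c\|\xi(t_0)\|.
$$
For fixed $\xi(t_0)$, every minimizing sequence has a subsequence that converges to a minimizer, uniformly in $\xi$ and in $L^2$ in $u_\xi$. Every minimizer satisfies
$$
\|\xi(t)\|+\|(\xi,v)\|_{L^2[t,\infty)}\le Ce^{-2\lambda(t-t_0)}\|\xi(t_0)\|. \tag{8}
$$

*Proof.* The first bounds follow from (3) and the inequality
$$
\|\xi(t)\|^2\le2\int_t^\infty\|\xi\|\,\|\dot\xi\|,
$$
valid for paths of finite cost. The path $e^{A_0(t-t_0)}\xi(t_0)$ shows that the infimum is at most $C\|\xi(t_0)\|$.

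A minimizing sequence is thus bounded in $H^1$, and a subsequence converges weakly in $H^1$ and locally uniformly. Along it, $f(\xi,\cdot)$ and hence $u_\xi$ converge weakly in $L^2$. By weak lower semicontinuity, the limit is a minimizer. The weighted norms in (3) converge, so $(\xi,u_\xi)$ converges strongly in $L^2$. The last displayed inequality, applied to differences, gives uniform convergence.

Every tail of a minimizer is a minimizer. Hence $\Upsilon(t)=\int_t^\infty(\|\xi\|^2+\|v\|^2)$ obeys $\Upsilon\le C\|\xi(t)\|^2\le-C\dot\Upsilon$, which gives (8). ∎

We decrease $\lambda$, if necessary, so that $\|e^{A_0t}\|\le Ce^{-2\lambda t}$. The case $\|x_0\|+\varphi=0$ is trivial.

In the original units, $x_1^{(n)}$ is Lipschitz on each start-up slot with constant $C(\|x_0\|+\varphi)$. Polynomial interpolation and the noise bound in (4) give, on slot $j$,
$$
\|Y_j^{(i)}-x_1^{(i)}\|\le C(\|x_0\|+\varphi)\varepsilon^{n+1-i},\qquad 0\le i\le n. \tag{9}
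$$
Slot 0 shows that $s$ is within a factor two of $\|x_0\|+\varphi$ when $\tau_0$ is small. In units of $s$, therefore, $1/2\le\|x_0\|+\varphi\le2$. Since $f+w$ varies by at most $C\varepsilon$ on $[0,t_1]$, we also have $\|\hat G-G\|\le C\varepsilon$. In particular, Lemma 1 applies to $(\hat f,\hat G)$.

Each transfer in Step 3 displaces the reference by at most $Ch^n$ in time $h$. By scaling the integrator chain, it needs only $\|v\|\le C$. Thus $\xi$ and $v$ are bounded by $C$ on $[t_1,t_2]$. Together with (8), this yields
$$
\|\xi(t)\|\le Ce^{-\lambda t},\qquad \big\|e^{\lambda t}\big((1+t)\|\xi\|+\|v\|\big)\big\|_2\le C. \tag{10}
$$

Let $\phi=f(\xi,t)+w$ and $\Delta=G\hat G^{-1}-I$. Collect in a vector $Z$ the variables
$$
z_i=\frac{x_i-\xi_i}{\varepsilon^{n+1-i}},\qquad \hat z_i=\frac{\hat x_i-\xi_i}{\varepsilon^{n+1-i}}\quad(i\le n),\qquad \hat z_{n+1}=\hat x_{n+1}-\hat GG^{-1}\phi .
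$$
Then $\|Z(t_1)\|\le C\varepsilon$ by (9). With $\mathcal KZ=-\hat z_{n+1}-\sum_{i\le n}\beta_i\hat z_i$, the input is
$$
u=\hat G^{-1}(v+\mathcal KZ)-G^{-1}\phi. \tag{11}
$$
Writing $\iota=z_1-\hat z_1+\nu/\varepsilon^n$, the closed loop becomes
$$
\begin{aligned}
\varepsilon\dot z_i&=z_{i+1},\qquad \varepsilon\dot{\hat z}_i=\hat z_{i+1}+\alpha_i\iota\qquad(i<n),\\
\varepsilon\dot z_n&=\mathcal KZ+f(x,t)-f(\xi,t)+\Delta(v+\mathcal KZ),\\
\varepsilon\dot{\hat z}_n&=\hat z_{n+1}+\mathcal KZ+\alpha_n\iota,\\
\varepsilon\dot{\hat z}_{n+1}&=\alpha_{n+1}\iota-\varepsilon\hat GG^{-1}\dot\phi .
\end{aligned}
$$
Without the terms containing $f$, $\Delta$, $\nu$, and $\dot\phi$, the system matrix is Hurwitz. Indeed, in the coordinates $z_i$, $z_i-\hat z_i$, and $-\hat z_{n+1}$, it is block triangular with the two chosen characteristic polynomials.

We have $\|x-\xi\|\le\varepsilon\|Z\|$, $\|\Delta\|\le C\varepsilon$, $\|\nu\|/\varepsilon^n\le\varepsilon\|x\|$, and $\|\dot\phi\|\le C\vartheta$, where $\vartheta=(1+t)\|\xi\|+\|v\|+\varphi$. The omitted terms are therefore at most $C\varepsilon(\|Z\|+\vartheta)$. For small $\tau_0$, a quadratic Lyapunov function gives
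$$
\|Z(t)\|\le C\varepsilon e^{-c(t-t_1)/\varepsilon}+C\int_{t_1}^te^{-c(t-t')/\varepsilon}\vartheta(t')\,\mathrm dt'.
$$
Using $\vartheta\le C$ during probing, and (10) with the Cauchy–Schwarz inequality in general, we obtain
$$
\|Z\|\le C\varepsilon\ \text{ on }[t_1,t_2],\qquad \|Z(t)\|\le C\sqrt\varepsilon\,e^{-\lambda t}+C\varepsilon\varphi\ \text{ for } t\ge t_1. \tag{12}
$$
The first two properties follow from $\|x\|\le\|\xi\|+\varepsilon\|Z\|$ and $\|\hat x_i-x_i\|\le C\varepsilon^{n+1-i}\|Z\|$. The third follows from (10)–(12) and $J^*\ge c$. ∎

### B. P-ADRC Suboptimality

For $0<\theta<1$, put $b=1/\ln(1/\theta)$ and $\psi(\omega)=-b\ln(1-\omega)$. Define
$$
\gamma_k=\sum_{j=k}^N(1-\theta)^j\,[\omega^j]\,\psi(\omega)^k, \tag{13}
$$
where $[\omega^j]$ extracts a Taylor coefficient. The *standard tuning* uses $N\ge2$, $\tau=e^{-N}$, $\varepsilon=\tau^{K+1}$, and (13) with $\theta=N^{-1/2}$. It requires no knowledge of a radius of analyticity.

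Let $(M_k)$ be a positive log-convex sequence with $M_0=1$. The Denjoy–Carleman class $\mathcal F_M$ consists of the plants that satisfy Assumption 1 with $\varphi=0$ and have a smooth drift with $\|D^k\partial_xf\|\le LM_k$ for all $k\ge0$. It is called *quasi-analytic* if $\sum_kM_{k-1}/M_k=\infty$.

**Theorem 2.** Suppose that Assumption 1 holds with $\varphi=0$.

1. Let $f$ be real analytic on a neighborhood of $\mathbb R^d\times[0,\infty)$. Use the standard tuning, with $\eta\le\varepsilon^{n+1}$. Then $J/J^*\to1$ as $N\to\infty$, uniformly on bounded sets of nonzero initial states. Moreover, for each $x_0$,
$$
\inf_{(x^*,u^*)\ \mathrm{optimal}}\Big(\sup_{t\ge0}\|x(t)-x^*(t)\|+\|u-u^*\|_2\Big)\to0.
$$
2. Fix $N$ and take all $\gamma_k=1$. Let $f$ be time-invariant and $K+1$ times continuously differentiable. Then, under (4) and for $0<\|x_0\|\le1/2$,
$$
\limsup_{\tau\to0}J/J^*\le1+C_{f,N}\|x_0\|^N\sqrt{\ln(1/\|x_0\|)}.
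$$
3. Let $\mathcal F_M$ be quasi-analytic and $\eta=0$. For every $\delta>0$, a single controller achieves $J\le(1+\delta)J^*$ for all plants in $\mathcal F_M$ and all $x_0\in\mathbb R^d$.

*Proof of Theorem 2.* We may assume $x_0\ne0$ and $\tau\le\tau_0$, with $\tau_0$ small enough that $t_2\le1$. The first lemma reduces the excess cost to a model error.

**Lemma 2.** There is a constant $C_0\ge\|\bar x\|$ such that, for every $T\ge1$,
$$
J/J^*\le1+C\big(\sqrt\tau+\sqrt T\,\mathcal E_T+e^{-\lambda T}\big), \tag{14}
$$
where $\mathcal E_T$ is the supremum of $\|\tilde f-f\|$ over $\|x\|\le C_0$ and $t_1\le t\le T$.

*Proof.* All paths in this proof are considered on $[t_2,\infty)$. On $[0,t_2]$, the signals $x$ and $u$ are bounded by $C$, and $t_2\le C\tau$. Afterwards, (11) and (12) give $\|x-\xi\|_2+\|u-u_\xi\|_2\le C\sqrt\varepsilon$. Hence
$$
\sqrt J\le\mathcal N_{f,G}(\xi)+C\sqrt\tau.
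$$

Let $x^*$ be an optimal motion, and consider the path
$$
\xi^\circ(t)=x^*(t)+e^{A_0(t-t_2)}\big(\xi(t_2)-x^*(t_2)\big).
$$
Both $\xi(t_2)$ and $x^*(t_2)$ lie within $C\sqrt\tau$ of $x_0$, the latter because $\|\dot x^*\|_2\le C$. Since $f$ is Lipschitz,
$$
\mathcal N_{f,G}(\xi^\circ)\le\sqrt{J^*}+C\sqrt\tau.
$$

By (8), the paths $\xi$ and $\xi^\circ$ are bounded by $C_0e^{-\lambda t}$ for a suitable $C_0$, and their inputs have $L^2$ norm at most $C$. The projection in Step 4 ensures $\|\hat f-f\|\le\min\{\|\tilde f-f\|,2L\|x\|\}$. On either path, therefore,
$$
|\mathcal N_{\hat f,\hat G}-\mathcal N_{f,G}|\le C\big(\varepsilon+\sqrt T\,\mathcal E_T+e^{-\lambda T}\big).
$$
Combine these bounds with $\mathcal N_{\hat f,\hat G}(\xi)\le\mathcal N_{\hat f,\hat G}(\xi^\circ)$. Then use $c\le J^*\le J\le C$ to remove the square roots. ∎

For each $(x,t)$ in the range defining $\mathcal E_T$, restrict $f$ to a ray:
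$$
g(\zeta)=f\big(\bar x+\zeta(x-\bar x),\,t_1+\zeta(t-t_1)\big).
$$
Let $\mathcal S_T$ be the supremum of $\|g(1)-\sum_{k\le N}\gamma_kg^{(k)}(0)/k!\|$ over these rays. Also let $F(p,t)=f(e^{At}(\bar x+p),t_1+t)$, and let $F_K$ be its Taylor polynomial of total degree $K$ at the origin.

**Lemma 3.** Suppose that $f$ is $K+1$ times continuously differentiable and $\|F-F_K\|\le H\tau^{K+1}$ on $[0,\tau]^{d+1}$, where $H\ge1$. Then
$$
\mathcal E_T\le\mathcal S_T+H\big((K+1)^CT\tau\big)^N\sum_{k\le N}|\gamma_k|. \tag{15}
$$

*Proof.* By (12), each record differs from the corresponding value of $F$ by at most $C\varepsilon\le C\tau^{K+1}$. The interpolation reproduces $F_K$, so $\hat F-F_K$ interpolates data bounded by $CH\tau^{K+1}$.

Consider the complex polydisc of radius $\sigma$ about the origin. There, each Lagrange basis polynomial in a coordinate of $p$ is at most $(K+1)^K$ in modulus. Each one in time is at most $(2\tau K/h)^K$. Summing over the $(K+1)^{d+1}$ nodes gives
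$$
\|\hat F-F_K\|\le H\tau^{K+1}(K+1)^{CN}.
$$

The map $(x,t)\mapsto(e^{-A(t-t_1)}x-\bar x,\,t-t_1)$ sends the complex ball of radius $c\sigma$ about $(\bar x,t_1)$ into this polydisc. The composition of $F_K$ with this map has the same Taylor expansion as $f$ through degree $K$. Cauchy's estimate thus gives, for $k\le N$,
$$
\|\hat f_k(x,t)-g^{(k)}(0)/k!\|\le H\tau^{K+1}(K+1)^{CN}(CT/\sigma)^N.
$$
Since $1/\sigma\le(K+1)^C\tau^{-n}$ and $K-nN=N$, (15) follows. ∎

The next lemma is a form of the classical summation of a power series by conformal mapping. Summation beyond the disc of convergence goes back to Borel, Lindelöf, and Mittag-Leffler [16].

**Lemma 4.** The weights (13) lie in $[0,1]$. If $g$ is holomorphic and bounded by $\bar g$ within distance $2b$ of $[0,2]$, then
$$
\Big\|g(1)-\sum_{k\le N}\gamma_kg^{(k)}(0)/k!\Big\|\le\bar g\,\theta^{-1}(1+\theta)^{-N}.
$$

*Proof.* The coefficients of $\psi$ are nonnegative and $\psi(1-\theta)=1$, so $0\le\gamma_k\le1$. For $|\omega|\le1-\theta^2$, we have $-b\ln2\le\operatorname{Re}\psi\le2$ and $|\operatorname{Im}\psi|\le b\pi/2$. The $j$th coefficient of $g\circ\psi$ is therefore at most $\bar g(1-\theta^2)^{-j}$ in norm. The sum in the lemma is the degree-$N$ partial sum of $g\circ\psi$ at $\omega=1-\theta$. Its error is at most $\bar g\sum_{j>N}(1+\theta)^{-j}$. ∎

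*First property.* Fix $T$ and let $\|x_0\|\le\rho$ in the original units, so that $s\le2\rho$. We have
$$
f^s(x,t)=\int_0^1\partial_xf(\mu sx,t)\,x\,\mathrm d\mu. \tag{16}
$$
Hence the functions $f^s$ are holomorphic and uniformly bounded on a common complex neighborhood of $\{\|x\|\le3C_0,\ 0\le t\le2T\}$.

Since $b=2/\ln N\to0$, Lemma 4 applies to all rays for large $N$, and $\mathcal S_T\to0$ uniformly. Cauchy's estimate allows $H=C_{f,\rho}^K$ in Lemma 3. As $\tau=e^{-N}$, it follows that $\mathcal E_T\to0$. By (14), $\limsup J/J^*\le1+Ce^{-\lambda T}$, and $T$ is arbitrary.

The closed-loop motions thus form a minimizing sequence. Lemma 1, applied to each subsequence, gives the convergence to the set of optimal motions.

*Second property.* Here $s\le2\|x_0\|\le1$, with $x_0$ in the original units. Since $D^{N+1}f^s(x)=s^N(D^{N+1}f)(sx)$, Taylor's theorem gives $\mathcal S_T\le C_{f,N}s^N$. The number $H$ can be chosen independently of $\tau$. Let $\tau\to0$ in (14) and (15), with $T=1+(N/\lambda)\ln(1/\|x_0\|)$.

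*Third property.* First let $\|x_0\|\le\rho$, and choose $T$ so that the last term of (14) contributes at most $\delta/3$. By (16) and $M_{k-1}\le M_k/M_1$, every ray satisfies $\|g^{(k)}\|\le C_*^{k+1}M_k$ on $[0,1]$, with $C_*$ uniform over the class.

The existence of suitable weights goes back to Carleman [17], and we obtain them by a standard separation argument. Let $\mathcal G$ be the set of scalar functions with these derivative bounds. It is convex, symmetric, and compact in $C^\infty[0,1]$. By the Denjoy–Carleman theorem [18, Thm. 1.3.8], a member of $\mathcal G$ whose derivatives of all orders $k\ge0$ vanish at $0$ is identically zero.

Given $\delta'>0$, compactness therefore yields an $N$ such that $(\delta',0,\dots,0)$ lies outside the compact convex symmetric set
$$
\{(g(1),g(0),g'(0),\dots,g^{(N)}(0)/N!):g\in\mathcal G\}.
$$
A strictly separating linear functional has a positive first coefficient. Normalizing it to one gives weights with $|g(1)-\sum\gamma_kg^{(k)}(0)/k!|\le\delta'$ on $\mathcal G$. Applying this to every unit linear functional of a ray gives $\mathcal S_T\le\delta'$.

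For this $N$, the number $H$ is uniform over the class. Choosing $\delta'$ and then $\tau$ small gives $J\le(1+\delta)J^*$ for $\|x_0\|\le\rho$.

To remove the bound $\rho$, first apply $u=0$ for a short time $t_0$ that depends on $\delta$ but not on $x_0$. As in (9), interpolation gives an upper bound $\rho$ on $\|x(t_0)\|$. Then start the P-ADRC tuned for this $\rho$, for $\delta/2$, and for $2L$ in place of $L$, which accounts for the time shift. Waiting costs at most $Ct_0\|x_0\|^2$. The comparison path of Lemma 2 shows that the optimal cost from $(x(t_0),t_0)$ is at most $(1+C\sqrt{t_0})J^*$. A small $t_0$ completes the proof. ∎

### C. Limits of Suboptimality

Fix $a,\rho>0$. Let $\mathcal H$ be the class of plants that satisfy Assumption 1 with $\varphi=0$ and whose drift extends holomorphically, with $\|f(x,t)\|\le L\|x\|$, to
$$
\Omega_a=\{(x,t)\in\mathbb C^{d+1}:\ \|\operatorname{Im}x\|<a,\ |\operatorname{Im}t|<a,\ \operatorname{Re}t>-a\}.
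$$
Let $\mathcal H_0$ be its time-invariant subclass. For a class $\mathcal F$, define
$$
\mathcal R(\mathcal F,\eta)=\inf_{\text{controllers}}\ \sup\,(J/J^*-1).
$$
The supremum runs over plants in $\mathcal F$, initial states $0<\|x_0\|\le\rho$, and noises of level $\eta$. In this subsection, constants may also depend on $a$, $\rho$, $(M_k)$, and the initial state fixed in a lower bound.

**Theorem 3.** Let $nm\ge2$. For all sufficiently small $\eta>0$:

1. $e^{-C\sqrt{\ln(1/\eta)}}\le\mathcal R(\mathcal H_0,\eta)\le e^{-c\sqrt{\ln(1/\eta)}}$.
2. $(\ln(1/\eta))^{-C}\le\mathcal R(\mathcal H,\eta)\le(\ln(1/\eta))^{-c}$.

In addition:

3. If $\mathcal F_M$ is not quasi-analytic, then $\mathcal R(\mathcal F_M,0)>0$.

The P-ADRC attains the upper bounds. The lower bounds hold even if $G=I$ and $x_0$ are known and the full state is measured with relative error $\eta$.

A cost within a factor $1+\delta$ of optimal thus requires, and is achieved with, $\Theta(\ln^2(1/\delta))$ accurate bits on $\mathcal H_0$. On $\mathcal H$, the number of bits lies between two positive powers of $1/\delta$.

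*Proof of Theorem 3.* We first prove the upper bounds. Take $\tau=e^{-N}$ and $\varepsilon=\tau^{K+1}$, with $N$ the largest integer allowed by (4). Then $N\ge c\sqrt{\ln(1/\eta)}$.

Each $f^s$ is holomorphic on $\Omega_{a'}$, where $a'=a/\max\{1,2\rho\}$, and satisfies $\|f^s\|\le L\|x\|$ there. Hence Lemma 3 holds with $H=C^K$. Lemma 4 applies with $\bar g\le C$ provided that $4bC_0<a'$ and $2bT<a'$. The second condition is unnecessary for a time-invariant drift.

For $\mathcal H_0$, use (13) with a fixed $\theta$ such that $4bC_0<a'$, and take $T=N$. Then (14) and (15) give $J/J^*-1\le e^{-cN}$. For $\mathcal H$, use $\theta=N^{-1/2}$ and $T=(a'/5)\ln N$, which gives $J/J^*-1\le N^{-c}$. Both upper bounds follow.

For the lower bounds, we use the original units and take $G=I$. We choose a perturbation of the value function first and derive the drift from it, as in the converse optimal control method [19]. Let $P\succ0$ solve
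$$
A^\top P+PA-PBR^{-1}B^\top P+Q=0,
$$
and let $A_c=A-BR^{-1}B^\top P$, which is Hurwitz. Call $(W,f)$ an *admissible pair* if the following hold:

- The drift $f$ satisfies Assumption 1 with $L=1$.
- The scalar function $W(x,t)$ is twice continuously differentiable, with $W(0,t)=0$, $\nabla W(0,t)=0$, $\|\nabla^2W\|\le1$, and $\|\partial_t\nabla W\|\le\|x\|$.
- The two are related by
$$
\partial_tW+\nabla W^\top A_cx+x^\top PBf=0. \tag{17}
$$

**Lemma 5.** Fix $x_0\neq0$. There are $c_0\in(0,1]$ and $c>0$ with the following property. Let $(W,f)$ be admissible, and let
$$
0<r\le c_0\|B^\top\nabla W(x_0,0)\|,\qquad 0<\mu\le c_0r^2 .
$$
Suppose that $\|f(x,t)\|\le\eta\le1$ whenever $\|x-x_0\|\le r$ and $0\le t\le r$. Then every controller has $J/J^*\ge1+c\mu^2r^4$ for one of the drifts $0$ and $\mu f$, under some noise of level $\eta$.

*Proof.* Since $r\le c_0\|x_0\|$, a small $c_0$ makes $r$ and $\mu$ small. In particular, we may assume $r\le\min\{1,\|x_0\|/2\}$.

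For the drift $\mu f$, put $U=\frac12x^\top Px+\mu W$ and $\tilde u=u+R^{-1}B^\top\nabla U$. Completing the square and using (17) gives, for any motion of finite cost,
$$
J=U(x_0,0)+\int_0^\infty\Big(\tfrac12\tilde u^\top R\tilde u+\mu^2\varrho(x,t)\Big)\mathrm dt,
$$
where $\varrho=\nabla W^\top Bf-\frac12\nabla W^\top BR^{-1}B^\top\nabla W$. This function satisfies
$$
|\varrho(x,t)-\varrho(x',t)|\le C(\|x\|+\|x'\|)\|x-x'\|.
$$

The motion obeys $\dot x=A_cx+B\tilde u+\mu B(f-R^{-1}B^\top\nabla W)$. The last term is $C\mu$-Lipschitz and vanishes at $x=0$. If $x'$ is the motion with $\tilde u=0$, the small-gain argument gives $\|x'\|_2\le C$ and $\|x-x'\|_2\le C\|\tilde u\|_2$. The cost of $x'$ is at least $J^*$, so
$$
J-J^*\ge c\|\tilde u\|_2^2-C\mu^2\|\tilde u\|_2(1+\|\tilde u\|_2)\ge c\|\tilde u\|_2^2-C\mu^4. \tag{18}
$$
For the zero drift, the same bound holds with $\mu=0$.

Run the controller on the zero drift without noise, and call the motion $(x^0,u)$. If its excess cost exceeds one, we are done. Otherwise $\|u\|_2\le C$. Let $x^1$ be the response of the drift $\mu f$ to the same input.

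Both motions satisfy $\|x(t)-x_0\|\le C\sqrt t$ for $t\le1$. They therefore stay within $r$ of $x_0$ up to $t_*=c_1r^2$, where $c_1\le1$ does not depend on $c_0$. On $[0,t_*]$,
$$
\|x^1-x^0\|\le C\mu\eta t_*\le\eta\|x^1\|.
$$
An admissible noise can thus make the second plant report exactly the measurements of the first, even if the full state is measured. The controller then applies the same input to both plants on $[0,t_*]$.

On this interval, the two signals $\tilde u$ satisfy
$$
\|\tilde u^1-\tilde u^0\|=\big\|R^{-1}B^\top\big(P(x^1-x^0)+\mu\nabla W(x^1,t)\big)\big\|\ge c\mu(r/c_0-Cr)-C\mu r^2 .
$$
This is at least $\mu r$ for small $c_0$. By (18), the two excess costs sum to at least $c\mu^2r^4-C\mu^4$. Since $\mu^2\le c_0^2r^4$ and $J^*\le C$, a small $c_0$ gives the claim. ∎

The time-invariant lower bounds share one construction. Let $\ell(x)=e_1^\top B^\top Px$. Since $d\ge2$ and $A_c$ is invertible, we can choose $\|x_0\|\le\rho$ with $\ell(x_0)\ne0$ and $A_cx_0$ not parallel to $Be_1$.

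By the flow-box theorem, there is a function $\Psi$, analytic near $x_0$, with $\nabla\Psi^\top A_cx=0$. Its gradient at $x_0$ can be any vector orthogonal to $A_cx_0$, so we may arrange that $\|B^\top\nabla\Psi(x_0)\|=1$. For every smooth scalar function $\chi$, the functions
$$
W=\ell^2\chi,\qquad f=-e_1\big(2\ell(A_cx)\chi+\ell(x)\nabla\chi^\top A_cx\big) \tag{19}
$$
satisfy (17). Near $x_0$, we have $f=-e_1\nabla(W-\Psi)^\top A_cx/\ell$.

*Lower bound for $\mathcal H_0$.* Let $N=\lceil\sqrt{\ln(1/\eta)}\rceil$ and $q(x)=(x-x_0)^\top(x-x_0)$. Let $\Pi$ be the Taylor polynomial of degree $N$ of $e^{Nq}\Psi/\ell^2$ at $x_0$, and take $\chi=e^{-Nq}\Pi$ in (19). Then $W-\Psi$ vanishes to order $N+1$ at $x_0$. Hence $\nabla W(x_0)=\nabla\Psi(x_0)$, and $f$ vanishes to order $N$ there.

Cauchy's estimate gives $|\Pi(x)|\le C^N(1+\|x-x_0\|)^N$. For $\|\operatorname{Im}x\|<a+1$, we also have $|e^{-Nq}|\le C^Ne^{-N\|\operatorname{Re}x-x_0\|^2}$, and so $|\chi|\le C^N(1+\|x\|)^{-2}$. A bound of the same form holds for the first two derivatives of $\chi$ when $\|\operatorname{Im}x\|<a$. On that strip, therefore,
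$$
\|\nabla^2W\|\le C_1^N,\qquad \|\partial_xf\|\le C_1^N
$$
for a constant $C_1\ge e^2$.

After division by $C_1^N$, the pair is admissible and $\mu f$ belongs to $\mathcal H_0$ for $\mu\le1$. Take $r=c_0C_1^{-N}$ and $\mu=c_0r^2$. For large $N$ and $\|x-x_0\|\le r$, the Schwarz lemma gives
$$
\|f(x)\|\le(\rho+a)(r/a)^N\le e^{-N^2}\le\eta .
$$
Lemma 5 yields $\mathcal R(\mathcal H_0,\eta)\ge cr^8\ge e^{-CN}$.

*Lower bound for $\mathcal H$.* Let $x_0=\rho Be_1$, $\Lambda=3\ln(1/\eta)$, and $\kappa(t)=\exp(-\Lambda e^{-t/a})$. Then $|\kappa|\le1$ for $|\operatorname{Im}t|<a$, and $|\dot\kappa|\le1/a$ for real $t$. Define
$$
f=\kappa(t)B^\top Px,\qquad W=\int_0^\infty\kappa(t+t')\|B^\top Pe^{A_ct'}x\|^2\,\mathrm dt'.
$$
These satisfy (17). After division by a constant independent of $\Lambda$, they form an admissible pair whose drift belongs to $\mathcal H$.

The pair $(B^\top P,A_c)$ is observable. Indeed, an unobservable motion equals $e^{At}x$, which is polynomial in $t$ and tends to zero, so $x=0$. Since $\kappa\ge1/e$ for $t\ge a\ln\Lambda$, and $W$ is quadratic in $x$,
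$$
\rho\|B^\top\nabla W(x_0,0)\|\ge2W(x_0,0)\ge c\|e^{A_ca\ln\Lambda}x_0\|^2\ge c\Lambda^{-C}.
$$
For $0\le t\le a$ and $\|x-x_0\|\le1$, we have $\|f\|\le Ce^{-\Lambda/e}\le\eta$ when $\eta$ is small. Lemma 5, with $r=\Lambda^{-C}$ for a large enough $C$ and $\mu=c_0r^2$, gives the second lower bound.

*Lower bound for $\mathcal F_M$.* Return to (19). The ratios $M_{k-1}/M_k$ are nonincreasing and summable, so $kM_{k-1}/M_k\to0$. Consequently, every analytic function satisfies a bound $\|D^k(\cdot)\|\le C2^{-k}M_k$ on compact sets.

We use the following cutoff theorem [18, Thm. 1.4.2]. Let $(r_j)$ be positive and nonincreasing, with sum less than the radius of a ball about $x_0$. Then there is a smooth $\chi_0$, supported in that ball and equal to one near $x_0$, with $\|D^k\chi_0\|\le C_2^k/(r_1\cdots r_k)$. Here $C_2$ depends only on $d$.

Choose the ball so that $\Psi/\ell^2$ is analytic on its closure. Take $r_j=2C_2M_{j-3}/M_{j-2}$ for $j\ge j_0$, and $r_j=r_{j_0}$ for $j<j_0$. For large $j_0$, the sum is small enough, and
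$$
\|D^{k+i}\chi_0\|\le C2^{-k}M_k,\qquad i=0,1,2.
$$

Put $\chi=\chi_0\Psi/\ell^2$ in (19). Then $W=\Psi$ and $f=0$ near $x_0$. The entries of $\partial_xf$ are sums of products of analytic functions and derivatives of $\chi_0$ of order at most two. Leibniz's rule and $M_jM_{k-j}\le M_k$ give $\|D^k\partial_xf\|\le CM_k$. A small multiple of $(W,f)$ is therefore admissible, with drift in $\mathcal F_M$. Lemma 5 with $\eta=0$ completes the proof. ∎

**Remark 2.** The third parts of Theorems 2 and 3 together give an exact criterion. For $nm\ge2$ and noise-free measurements, the relative excess cost can be made arbitrarily small uniformly over $\mathcal F_M$ if and only if the class is quasi-analytic. In particular, no controller can do this for all plants allowed by Assumption 1, even when $n=2$ and $m=1$.

## IV. Examples

The following examples compare the results with [1] analytically.

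**Example 1.** Consider the double integrator, with $f=0$, $G=1$, $Q=I$, and $R=1$. Its optimal feedback is $u^*(x)=-x_1-\sqrt3\,x_2$. Give the S-ADRC exact estimates and the gains used for these weights in [1, Example 2]. Near the ray $x_1=x_2>0$, it applies
$$
u=-2x_1-x_2\sqrt{3x_1^2/x_2^2+5+2\sqrt3}.
$$
On the ray, this is about $-5.39x_1$, whereas $u^*$ is about $-2.73x_1$. We have $J-J^*=\frac12\int(u-u^*(x))^2\mathrm dt$, and both laws are positively homogeneous of degree one. The ratio $J/J^*$ is thus a constant greater than one along the ray, however small the initial state. Under the P-ADRC, it tends to one by Theorem 2.

**Example 2.** The first two plants simulated in [1] have the drifts
$$
e^{\sin t}x_1+\cos(t^2)x_2\qquad\text{and}\qquad(1+e^{-t})\sin x_1 .
$$
Both are real analytic and satisfy Assumption 1 with $L=3$. Theorem 1 and the first part of Theorem 2 therefore apply, even if the input gain is only known to satisfy $1/3\le|G|\le3$. The second plant belongs to $\mathcal H$ with $a=1$ and $L=6$. The pendulum $f=\sin x_1$ belongs to $\mathcal H_0$ with $a=1$ and $L=2$. The cubic spring and damper of [1, Example 3] are not globally Lipschitz and are not covered.

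## V. Conclusions

An ADRC that probes the plant briefly and then plans its own reference was shown to converge globally for Lipschitz integrator chains of any order with an unknown constant input gain. For undisturbed analytic plants and sufficiently accurate measurements, its cost over the whole run and its trajectory approach the optimal ones. For at least two state variables, quasi-analyticity was shown to be the exact threshold among Denjoy–Carleman classes. The required sensor precision for strip-analytic drifts was found up to constants in the exponents.

Those constants, state-dependent input gains, superlinear drifts, and efficient solution of the planning step remain open.
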